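# The dimension of the conditional law of Volterra processes: a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many numbers must a sequential model store in order to predict a Volterra process with latent stochastic volatility and power-law memory? Projecting onto Gaussian measures leaves an irreducible error, and truncating the path calls for a window of polynomial length. We show that the exact conditional law can be tracked to accuracy $\varepsilon$ in total variation by a recurrent state of dimension $\exp((\log 1/\varepsilon)^{1/3+o(1)})$, uniformly in time and over paths with bounded increments. This holds for analytic kernels decaying like $k^{-\alpha}$ with $\alpha>2$, and for every $\alpha>1$ when the latent factor is small enough. We also show that the exponent $1/3$ is optimal. For almost every fractional kernel, no model with continuous state updates does better. The same bounds hold for the number of stored bits.

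## 1 Introduction

A model that predicts a non-Markovian process $X_\cdot$ must compress the realized path $x_{[0:t]}$ into a state from which $\mathbb P[X_{t+1}\in\cdot\,|X_{[0:t]}=x_{[0:t]}]$ can be recovered, at the present time and after further observations. For a Volterra process with latent volatility, this task is infinite-dimensional for two reasons. The volatility has infinitely many memory modes, and the observer has only a non-Gaussian posterior over them.

Arabpour et al. (2024) obtain a finite-dimensional problem by replacing the conditional law with a barycenter of Gaussian measures, which they approximate from a window of the path. The first step has an error that cannot be sent to zero. Under power-law memory, the second uses a window whose length is a power of $1/\varepsilon$. This leaves open how large the dimension of the conditional law itself is.

**Informal Result.** *Let $\lambda=\log(1/\varepsilon)$. The least state dimension of an $\varepsilon$-accurate recurrent predictor satisfies*
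$$\exp\big(c(\lambda/\log\lambda)^{1/3}\big)\le\dim(\varepsilon)\le\exp\big(C\lambda^{1/3}\log\lambda\big).$$

The upper bound (Theorem 8) allows vector-valued processes with path-dependent drift and volatility. It is smaller than every power of $1/\varepsilon$. The lower bound (Theorem 9) holds for a fixed scalar process, for almost every parameter in two natural families of kernels. It is larger than every power of $\lambda$. Thus the polylogarithmic dimension of Markovian lifts cannot be attained when the volatility is hidden.

| Target | Error | State dimension | Reference |
|---|---|---|---|
| Linear forecast, linear state | mean square | $\Theta(\lambda^2)$ | Song (2026) |
| Gaussian projection | geodesic distance | $e^{O(\lambda)}$ | Arabpour et al. (2024) |
| Exact conditional law | total variation | $\exp(\lambda^{1/3+o(1)})$ | Theorems 8 and 9 |

*Table 1: State dimension under power-law memory.*

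**Outline.**

1. Section 2 collects three classical tools.
2. Section 3 defines the process and the dimension of its conditional law.
3. Section 4 states the upper bound and explains the exponent.
4. Section 5 states the lower bound.

The appendices contain the proofs.

### 1.1 Related Work

Sums of exponentials give Markovian approximations of Volterra equations with few factors (Abi Jaber and El Euch, 2019; Bayer and Breneis, 2023). The closest sharp result we know is that of Song (2026): linear forecasts with power-law coefficients require $\Theta(\lambda^2)$ linear states. These results compress a kernel. When the factors are hidden, their posterior is still an infinite-dimensional object.

Exact finite-dimensional filters are exceptional (Chaleyat-Maurel and Michel, 1984), which motivates projection filters (Brigo et al., 1998). Cass et al. (2025) develop nonlinear filtering with Volterra noise. Memory bounds are available for hidden Markov models (Feng and Meng, 2026), and entropy bounds for whole classes of fading-memory systems (Pan et al., 2024). We know of no earlier subpolynomial upper bound or superpolylogarithmic lower bound for the problem considered here.

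Our upper bound borrows the cell hierarchy of the fast multipole method (Greengard and Rokhlin, 1987), its online use for convolutions (Schädle et al., 2006), and the renormalization semigroup of Brydges and Kennedy (1987). McDonald (2018) uses renormalization to evaluate likelihoods numerically. Recovering a partition function from its Taylor coefficients is the method of Barvinok (2016). The analyticity it requires goes back to Dobrushin (1973), and Appendix A adapts Kotecký and Preiss (1986) and Cassandro and Olivieri (1981). Our use of the Borsuk–Ulam theorem follows DeVore et al. (1989). The new ingredients are a recursion in which truncation errors at successive scales multiply, and the construction behind the lower bound.

## 2 Analytic Background

We write $c,C$ for positive constants that may change from line to line. They never depend on time or on the accuracy.

**Lemma 1 (Propagation of smallness).** *Let $\Omega\subset\mathbb C$ be open and connected, let $\zeta_0\in\Omega$, and let $\mathcal J\subset\Omega$ be a nondegenerate compact real interval. There are $c,C>0$ such that every holomorphic $F$ on $\Omega$ with $|F|\le1$ satisfies*
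$$\operatorname{Leb}\{x\in\mathcal J:|F(x)|<|F(\zeta_0)|^{CA}\}\le Ce^{-A}\quad(A\ge1),\qquad |F(\zeta_0)|\le\big(\max_{\mathcal J}|F|\big)^c .$$

This is Cartan's estimate (Levin, 1996, Lecture 11). To obtain this form, shrink $\Omega$ to a bounded smooth domain and let $H=-\log|F(\zeta_0)|$. Write $-\log|F|$ as a nonnegative harmonic function plus a sum of Green functions. At most $CH$ zeros $z_j$ lie in a fixed compact connected neighbourhood of $\mathcal J\cup\{\zeta_0\}$. Harnack's inequality gives $-\log|F(x)|\le CH-\sum_j\log|x-z_j|$ on $\mathcal J$, and Cartan's lemma for polynomials gives the first bound. The second follows by fixing $A$ large.

**Lemma 2 (Leonov and Shiryaev, 1959).** *Let $Y_1,\dots,Y_k$ be products of bounded random variables. Consider the partitions of the set of all their factors whose blocks connect $Y_1,\dots,Y_k$. The joint cumulant of $Y_1,\dots,Y_k$ is the sum, over these partitions, of the product of the joint cumulants of the blocks.*

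**Lemma 3 (Bernstein).** *Let a Banach-valued function be holomorphic and bounded on a complex neighbourhood of a real cube. On the cube it is within $Ce^{-ck}$ of a polynomial of degree $k\ge1$ whose coefficients have total norm at most $C^k$. The constants depend only on the cube, the neighbourhood and the bound.*

The polynomial is a truncated Chebyshev series.

## 3 Problem Setting

We take the process of Arabpour et al. (2024) with time-homogeneous coefficients and independent latent innovations, and we allow a signed kernel. Starting from a fixed $x_0\in\mathbb R^d$, let
$$X_{t+1}=X_t+\bar\mu_t+\exp\big(\tfrac12(\bar\sigma_t+V_t)\big)W_t,\tag{Volterra}$$
where the $W_t$ are independent standard Gaussian vectors and
$$\bar\mu_t=\sum_{r=0}^t\kappa(t-r)\mu(X_r),\qquad\bar\sigma_t=\sum_{r=0}^t\kappa(t-r)\sigma(X_r),\qquad V_t=\sum_{r=0}^t\kappa(t-r)S_r .$$

**Assumption 4 (Bounded coefficients).** The maps $\mu:\mathbb R^d\to\mathbb R^d$ and $\sigma:\mathbb R^d\to\operatorname{Sym}(d)$ are bounded and continuous. The latent matrices $S_r\in\operatorname{Sym}(d)$ are i.i.d., independent of $W_\cdot$, and have operator norm at most $R$.

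**Assumption 5 (Power-law memory).** There are $\alpha>1$ and $k_0>0$ such that, for $k>k_0$, the kernel is the restriction of a holomorphic function on $\{\operatorname{Re}\zeta>k_0\}$ with $|\kappa(\zeta)|\le C(\operatorname{Re}\zeta)^{-\alpha}$.

This covers every completely monotone kernel that is $O(k^{-\alpha})$.

**Example 6.** Fix $a_0,a_1\ne0$ and set $\kappa_\eta(0)=a_0$.

(a) *Power-law tails.* For $\eta\in\mathbb R$ and a fixed $\alpha>1$, let $\kappa_\eta(1)=a_1$ and $\kappa_\eta(k)=\eta(1+k)^{-\alpha}$ for $k\ge2$.

(b) *Fractional kernels.* For $\eta>-1$, let $\kappa_\eta(k)=a_1(-1)^{k+1}\binom{1+\eta}{k}$ for $k\ge1$. When $a_1=-a_0$, this is fractional differencing of order $1+\eta$. Assumption 5 holds with $\alpha=2+\eta$, because
$$(-1)^{k+1}\binom\gamma k=\frac{\sin\pi\gamma}{\pi}\int_0^1x^{k-\gamma-1}(1-x)^\gamma\,dx\qquad(k>\gamma>0).\tag{3.1}$$

Fix $B>0$, and let $\mathcal K$ be the set of paths from $x_0$ whose increments have norm at most $B$. Let $g(\cdot,v)$ be the density of $\mathcal N(0,e^v)$. Given a path, put
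$$y_s=x_{s+1}-x_s-\bar\mu_s,\qquad f_s(v)=\log g(y_s,\bar\sigma_s+v)-\log g(y_s,\bar\sigma_s).$$
By Bayes' formula, the conditional law $\mathbb P_{x_{[0:t]}}$ of $X_{t+1}-X_t$ has density
$$y\longmapsto\frac{\mathbb E\big[g(y-\bar\mu_t,\bar\sigma_t+V_t)\,e^{\sum_{s<t}f_s(V_s)}\big]}{\mathbb E\big[e^{\sum_{s<t}f_s(V_s)}\big]},\tag{3.2}$$
where the expectations are over $S_\cdot$ only.

**Definition 7 (Dimension of the conditional law).** A *recurrent predictor* consists of an initial state $Z_0$, updates
$$Z_t=\Phi_t\big(Z_{t-1},\,x_t-x_{t-1},\,\mu(x_t),\,\sigma(x_t)\big),$$
and arbitrary readouts $\Pi_t(Z_t)\in\mathcal P(\mathbb R^d)$. It is *$\varepsilon$-accurate* if
$$\sup_{t\ge0}\ \sup_{x\in\mathcal K}\ \big\|\Pi_t(Z_t)-\mathbb P_{x_{[0:t]}}\big\|_{\rm TV}\le\varepsilon .$$
Let $\dim(\varepsilon)$ be the least $N$ for which such a predictor exists with state space $\mathbb R^N$ and continuous updates. Let $\operatorname{bits}(\varepsilon)$ be the least $N$ for which one exists with state space $\{0,1\}^N$ and arbitrary updates.

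A continuous model that reads $x_t$ itself is covered at the cost of $d$ more coordinates. The definition therefore includes recurrent networks, reservoirs and projection filters. It also includes the hypergeometric networks of Arabpour et al. (2024), whose state is their window.

## 4 Subpolynomial approximation of the conditional law

**Intuitive idea.** A block of old observations interacts with distant times through fields that are smooth across the block. Its log-likelihood is a power series in the Taylor coefficients of these fields. Give the $k$-th coefficient weight $k+1$. Monomials of total weight $p$ are then counted by integer partitions, so there are $e^{O(\sqrt p)}$ of them. Their influence shrinks by $e^{-cp}$ whenever the scale doubles. With $e^{O(\beta)}$ numbers, one can store weights up to $\beta^2$ on $\beta$ consecutive scales. Whatever escapes all these records has been damped $\beta$ times, and has size $e^{-c\beta^3}$.

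To state the result, put
$$C_0=\tfrac d2+\tfrac12\big(B+\|\kappa\|_1\|\mu\|_\infty\big)^2e^{\|\kappa\|_1\|\sigma\|_\infty},\qquad\chi=2eR\|\kappa\|_1 .$$

**Theorem 8 (Upper bound).** *Let Assumptions 4 and 5 hold. Suppose that $\alpha>2$ or that $C_0\chi e^\chi\le1/6$. Then, for $\lambda=\log(1/\varepsilon)\ge3$,*
$$\max\{\dim(\varepsilon),\operatorname{bits}(\varepsilon)\}\le\exp\big(C\lambda^{1/3}\log\lambda\big).$$

*Proof.* See Appendices A and B.

## 5 Optimality of the exponent

**Intuitive idea.** A chain of about $k$ consecutive observations can respond to an external field in $2^k$ linearly independent ways. The future can probe the chain through $O(k)$ long-range interactions, each resolving a single site at a cost $e^{-O(k^2)}$. We place $2^k$ chains in the past and give them independent responses. All of them are then visible at accuracy $e^{-O(k^3)}$.

**Theorem 9 (Lower bound).** *Let $d=1$, $\mu=\sigma=0$ and $B>0$, and let the $S_r$ be i.i.d., bounded and non-constant. In either family of Example 6, for almost every $\eta$ there is $c>0$ such that, for all sufficiently small $\varepsilon$,*
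$$\min\{\dim(\varepsilon),\operatorname{bits}(\varepsilon)\}\ge\exp\big(c(\lambda/\log\lambda)^{1/3}\big).$$
*This remains true if accuracy is required only up to time $\exp(\lambda^{1/3})$.*

*Proof.* See Appendix C.

**Corollary 10 (Cube-root law).** *Whenever both theorems apply,*
$$\lim_{\varepsilon\to0}\frac{\log\log\dim(\varepsilon)}{\log\log(1/\varepsilon)}=\lim_{\varepsilon\to0}\frac{\log\log\operatorname{bits}(\varepsilon)}{\log\log(1/\varepsilon)}=\frac13 .$$
*In the setting of Theorem 9, this covers fractional differencing of almost every order greater than one. For small $R$, it also covers almost every order in $(0,1)$.*

## 6 Conclusion

The exact conditional law admits approximations of subpolynomial dimension, with no projection error and no dependence on the horizon. The posterior over the latent memory nevertheless contains more information than a state of polylogarithmic dimension can hold.

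The results have four limits. The exponents in the two bounds differ by a factor $(\log\lambda)^{4/3}$. The lower bound omits a null set of parameters. Both bounds are worst-case over paths with bounded increments. Finally, Theorem 8 controls storage only: its updates are explicit, but we do not bound their arithmetic cost, and its readout is obtained by selection.

**Future Research.** It remains to determine the dimension at strong coupling when $\alpha\le2$, for non-summable kernels, and along typical paths.

## Appendix A. Analyticity in the coupling

Identify $\operatorname{Sym}(d)$ with $\mathbb R^m$, $m=d(d+1)/2$, through the upper triangular entries. For a multi-index $\nu\ne0$, define
$$M_\nu(\theta)=\frac{\mathbb E\big[(\theta V_t)^\nu e^{\sum_{s<t}f_s(\theta V_s)}\big]}{\mathbb E\big[e^{\sum_{s<t}f_s(\theta V_s)}\big]} .$$
The numbers $M_\nu(1)$ are the posterior moments of $V_t$.

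**Lemma 11.** *Let $(\omega_i)$ be finitely many independent random elements. Let $(H_\gamma)$ be countably many bounded complex functions, where $H_\gamma$ depends only on the coordinates in a nonempty set $A_\gamma$. Suppose that*
$$\sum_{\gamma:\,i\in A_\gamma}\|H_\gamma\|_\infty e^{|A_\gamma|}\le\tfrac16\qquad\text{for every }i .$$
*Then $\mathbb Ee^{\sum H_\gamma}\ne0$. If $\psi$ depends only on the coordinates in $A$, then*
$$\big|\mathbb E[\psi e^{\sum H_\gamma}]\big|\le e^{|A|}\,\|\psi\|_\infty\,\big|\mathbb Ee^{\sum H_\gamma}\big| .$$

*Proof.* Merge terms with the same set $A_\gamma$, so that the family is finite, and induct on its size. Put $w_\gamma=(e^{\|H_\gamma\|_\infty}-1)e^{|A_\gamma|}$. Then $\sum_{\gamma:i\in A_\gamma}w_\gamma\le1/3$.

Apply the induction hypothesis to $\psi=e^{H_\gamma}-1$. It shows that adding $H_\gamma$ to a proper subfamily multiplies the partition function by a number within $w_\gamma$ of $1$. This proves non-vanishing.

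If no $A_\gamma$ meets $A$, the bound follows from independence. Otherwise, let $\mathcal Z'$ be the partition function of the terms that do not meet $A$. Expand $\prod(1+(e^{H_\gamma}-1))$ over the terms that meet $A$, integrate out the coordinates in $A$, and apply the induction hypothesis. The left side is at most $|\mathcal Z'|\|\psi\|_\infty\prod(1+w_\gamma)$. The full partition function has modulus at least $|\mathcal Z'|\prod(1-w_\gamma)$. Conclude with $(1+w)/(1-w)\le e^{3w}$, valid for $0\le w\le1/3$. ∎

**Proposition 12.** *Under the hypotheses of Theorem 8, there is a connected open set $\Omega\supset[0,1]$ on which every $M_\nu$ is holomorphic and bounded by $C^{|\nu|}$, uniformly in $t$ and $x\in\mathcal K$.*

*Proof.* Each $f_s$ is entire, and all its derivatives at $0$ have multilinear norm at most $C_0$. Hence $\sum_sf_s(\theta V_s)$ is a sum of terms indexed by $(s,r_1,\dots,r_k)$, with $k\ge1$ and $r_i\le s$. Such a term is $\theta^k$ times a function of $S_{r_1},\dots,S_{r_k}$, and is bounded by
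$$\frac{C_0(|\theta|R)^k}{k!}\prod_{i=1}^k|\kappa(s-r_i)| .\tag{A.1}$$
Likewise, $V_t^\nu$ is a sum of functions of at most $|\nu|$ innovations, with total norm at most $(R\|\kappa\|_1)^{|\nu|}$. It therefore suffices to verify the hypothesis of Lemma 11, in coordinates such that each $S_r$ depends on at most two of them.

*Case 1: $C_0\chi e^\chi\le1/6$.* Take $\omega_r=S_r$. For $|\theta|<2$, the sum in Lemma 11 is at most $C_0\sum_kk\chi^k/k!\le1/6$.

*Case 2: $\alpha>2$.* Fix $\theta_0\in[0,1]$, and let $|\theta-\theta_0|<\delta\le1$. Call a term *short* if all its lags $s-r_i$ are less than $\ell$. Let $\mathbb P_0$ be the law of $S_\cdot$ weighted by the exponential of the short terms at $\theta_0$. What remains consists of the long terms and the increments of the short terms from $\theta_0$ to $\theta$. By (A.1), the remaining terms involving a given $S_r$, weighted by $e^{2k}$, have total norm at most $C(\ell^{1-\alpha}+\delta)$.

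Under $\mathbb P_0$, consecutive blocks $Y_i$ of $\ell$ innovations form a Markov chain. The interaction across a block boundary is at most $C\sum_jj|\kappa(j)|<\infty$, whatever $\ell$ is. So each transition density, relative to the marginal of the next block, lies in $[1/\Gamma,\Gamma]$, with $\Gamma$ independent of $\ell$. By Doeblin's coupling, each $h$-step density relative to the marginal is within $\Gamma(1-1/\Gamma)^{h-1}$ of $1$. Fix $h$ so that this is at most $10^{-3}$. Append unused innovations so that the last block index is a multiple of $h$.

The law of $(Y_{jh})_j$ has density $\exp\sum_jH_j(Y_{jh},Y_{(j+1)h})$ relative to the product of its marginals, with $\|H_j\|_\infty\le2\cdot10^{-3}$. Given these blocks, the stretches between them are independent. Each stretch can be generated from its two end blocks and an independent uniform variable $\xi_j$.

Take $\omega_j=(Y_{jh},\xi_j)$ under the product measure, and add the $H_j$ to the remaining terms. Each innovation depends on at most two coordinates, and each coordinate affects at most $2h\ell$ innovations. The sum in Lemma 11 is thus at most
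$$4e^2\cdot10^{-3}+Ch(\ell^{2-\alpha}+\ell\delta).$$
Choose $\ell$ large and then $\delta$ small. Neither choice depends on $\theta_0$, $t$ or the path. ∎

## Appendix B. Proof of Theorem 8

Fix a large integer $n$. We construct a predictor with $n^{O(n^{1/3})}$ coordinates and error $Ce^{-cn}$. Taking $n=\lceil C\lambda\rceil$ then proves the theorem.

### B.1 Connected graphs

We work with series in a formal parameter $\tau$ and countably many variables,
$$F=\sum_{j=1}^n\sum_{|\nu|\le j}c_{j,\nu}\,\tau^j\xi^\nu,\qquad\|F\|=\sum|c_{j,\nu}|<\infty,$$
multiplied modulo $\tau^{n+1}$. The norm is submultiplicative, and $\sum_a\|\partial_aF\|\le n\|F\|$. The norm of a family of series is the supremum of the norms of its members.

For an operator $D=\sum d_{aa'}\partial_a\partial_{a'}$ with bounded constant coefficients, put $\mathcal T_DF=\log(e^De^F)$. The exponential and logarithmic series terminate, and $\mathcal T_{D+D'}=\mathcal T_D\mathcal T_{D'}$. Leibniz's rule and the exponential formula give
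$$\mathcal T_D\sum_IG_I=\sum_{k=1}^n\frac1{k!}\sum_{I_1,\dots,I_k}\ \sum_{(m_{ij})}\ \prod_{i\le j}\frac{D_{ij}^{m_{ij}}}{m_{ij}!}\,\big(G_{I_1}\cdots G_{I_k}\big).\tag{B.1}$$
Here $(m_{ij})$ ranges over connected multigraphs on $\{1,\dots,k\}$, with loops allowed. The operator $D_{ij}$ is the part of $D$ whose two derivatives fall on factors $i$ and $j$.

**Lemma 13.** *Group the variables on which $D$ acts into cells indexed by integers. Suppose that:*

- *among these variables, $G_I$ involves only those of cells $I,\dots,I+3n-1$;*
- *$\|G\|\le A$, where $A\ge1$;*
- *$|d_{aa'}|+|d_{a'a}|\le\omega(J-J')$ for variables in cells $J,J'$, where $\sum_j\omega(j)\le\bar\omega$ and $24n^5A\bar\omega\le1$.*

*Fix $I$, and consider the terms of (B.1) in which some $I_i$ equals $I$.*

*(i) If $G$ is replaced by another such family $\tilde G$, the changes in these terms have total norm at most $2\|G-\tilde G\|$. In particular, the terms have total norm at most $2\|G\|$.*

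*(ii) If we delete from $D$ coefficients that admit a majorant of sum $\bar\omega'$, the changes have total norm at most $A\bar\omega'/\bar\omega$.*

*Proof.* By symmetry we may take $I_1=I$, at the cost of a factor $k\le k!$. There are at most $n^{2e}$ graphs with $e$ edges, and each has $k\le e+1$ vertices.

An edge $ij$ contributes at most $n^2$ times the maximum of $\omega$ over pairs of cells allowed for $G_{I_i}$ and $G_{I_j}$. This maximum is at most $\bar\omega$, and its sum over $I_j$ is at most $6n\bar\omega$. Sum the labels along a spanning tree. Changing one vertex at a time gives
$$\|G-\tilde G\|\sum_{e\ge0}(e+1)(6n^5A\bar\omega)^e\le2\|G-\tilde G\| .$$
Changing one edge at a time gives $A(\bar\omega'/\bar\omega)\sum_ee\,4^{-e}\le A\bar\omega'/\bar\omega$. ∎

### B.2 The predictor

**Step 1: The likelihood as a graph sum.** Give each time $t$, called a *site*, variables $\xi_t=(h_t,u_t)\in\mathbb C^{2m}$. Let $\rho=n^{-6}$ and $\Lambda(u)=\log\mathbb Ee^{u\cdot S_0}$, and set
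$$\varphi_t=f_t(\rho\tau h_t)+\Lambda(\rho\tau u_t),\qquad D=\rho\sum_{t\ge r}\kappa(t-r)\,\partial_{h_t}\!\cdot\partial_{u_r}.$$
For large $n$ we have $\|\varphi_t\|\le1/2$. Lemma 13 applies with sites as cells, $A=1$ and $\bar\omega=2\rho(1+\|\kappa\|_1)$.

On a function of $h$ multiplied by $\exp(\rho\tau\sum_ru_r\cdot S_r)$, the operator $e^D$ shifts $h_t$ by $\rho^2\tau V_t$. Therefore, modulo $\tau^{n+1}$,
$$\Big(\mathcal T_D\sum_{s\le t}\varphi_s\Big)\Big|_{\xi=0}=\log\mathbb E\exp\sum_{s\le t}f_s(\theta V_s),\qquad\theta=\rho^3\tau^2 .\tag{B.2}$$

**Step 2: An exact multiscale recursion.** With integer constants $C_1,C_2,C_3$ to be chosen, let
$$b=3n,\quad s_*=C_1n,\quad q=\lceil C_2n^{1/3}\rceil,\quad\beta=q\lceil\log n\rceil,\quad p=q\beta,\quad\vartheta=(2/3)^p,$$
$$L=n^{C_3q},\qquad\ell_s=Lb^s,\qquad A_s=2L(6b)^s .$$
The level-$s$ cell with index $I\ge0$ is the interval $[I\ell_s,(I+1)\ell_s)$, with centre $c_I$. Its *parent* is the level-$(s+1)$ cell containing it. Two cells of the same level are *near* if their indices differ by at most $3$. Let $D^{\le s}$ be the part of $D$ that joins sites in near level-$s$ cells.

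Give each level-$s$ cell variables $\xi_{I,k}=(h_{I,k},u_{I,k})$, $k\ge0$. Let $E_s$ be the substitution
$$\xi_t=\sum_ke_{I,k}(t)\,\xi_{I,k},\qquad e_{I,k}(t)=32^{-s-1}\Big(\frac{t-c_I}{\ell_s}\Big)^k\qquad(t\in I).$$
Suppose $I-J\ge4$. Assumption 5 and Cauchy's estimate, with radius $3\ell_s/2$ in both $t$ and $r$, give for $t\in I$ and $r\in J$
$$\kappa(t-r)=\sum_{k,k'}d_{Ik,Jk'}\,e_{I,k}(t)\,e_{J,k'}(r),\qquad|d_{Ik,Jk'}|\le C\,1024^s\,\ell_s^{-\alpha}\,(2/3)^{k+k'}.\tag{B.3}$$
Let $D_s=\rho\sum d_{Ik,Jk'}\,\partial_{h_{I,k}}\!\cdot\partial_{u_{J,k'}}$, summed over $k,k'$ and over the cells $I>J$ that are not near but have near parents. By the chain rule, $D_s$ represents $D^{\le s+1}-D^{\le s}$ after the substitution $E_s$.

If $I'$ is the parent of $I$, the binomial formula gives $e_{I',k'}=\sum_kR^I_{kk'}e_{I,k}$ on $I$, with
$$|R^I_{kk'}|\le\tfrac1{32}\big(\tfrac12+\tfrac1b\big)^{k'}\le\tfrac1{32}\big(\tfrac35\big)^{k'} .$$
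Write $\xi'$ for the level-$(s+1)$ variables, and introduce auxiliary variables $w$. Let $\mathcal G_s$ be the substitution
$$\xi_{I,k}=\tfrac12(2/3)^{\beta+k}\,w_{I,k}+\sum_{k'}R^I_{kk'}\,\xi'_{I',k'} .\tag{B.4}$$

For a family $G=(G_I)$ in the variables $(w,\xi')$, define a level-$(s+1)$ family $\mathcal R_sG$ as follows. Apply (B.1) with $D_s$ acting on $w$ through $\partial_{\xi_{I,k}}=2(3/2)^{\beta+k}\partial_{w_{I,k}}$. Set $w=0$, and assign each term to the parent of $\min_iI_i$.

Define $F_0$ by expanding $\mathcal T_{D^{\le0}}\sum_t\varphi_t$ with (B.1), substituting $E_0$, and assigning each term to the cell of its leftmost site. Put $F_{s+1}=\mathcal R_s\mathcal G_sF_s$. If only finitely many $\varphi_t$ are nonzero, induction gives
$$\sum_IF_{s,I}=\Big(\mathcal T_{D^{\le s}}\sum_t\varphi_t\Big)\circ E_s .\tag{B.5}$$

All our families are *local*, in the following sense: the coefficient of $\tau^j$ in member $I$ involves only the cells $I,\dots,I+3(j-1)$, and, after $\mathcal G_s$, also their parents. The map $\mathcal R_s$ preserves locality. Indeed, factors of degrees $j_i$ occupy intervals of parent indices of diameters at most $3(j_i-1)$, and an edge joins intervals at distance at most $3$. The union therefore has diameter at most $3(\sum_ij_i-1)$. The same argument applies to $F_0$. It also shows that member $I'$ of the output uses only inputs located in the cells $I',\dots,I'+3(n-1)$.

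In the variables $w$, the operator $D_s$ admits $\bar\omega=Cb\,1024^s\ell_s^{-\alpha}(9/4)^\beta$. With $A=4A_s$,
$$24n^5A\bar\omega\le Cn^6(9/4)^\beta L^{1-\alpha}\big(6144\,b^{1-\alpha}\big)^s\le1,$$
provided that $C_3$ is large in terms of $\alpha$ and that $n$ is large. Each parent has $b$ children, so Lemma 13 yields
$$\|\mathcal R_sG-\mathcal R_s\tilde G\|\le2b\,\|G-\tilde G\|\qquad\text{for local families of norm at most }4A_s .\tag{B.6}$$
Finally, choose $C_1$ and then $C_2$ so that, for large $n$,
$$\ell_{s_*}^{1-\alpha}\le n^{-11n},\qquad A_{s_*}\vartheta^q\le n^{-11n}.\tag{B.7}$$
This is possible because $\vartheta^q\le n^{-q^3\log(3/2)}$.

**Step 3: Few monomials matter at one scale.** Assign cost $\beta+k$ to each component of $w_{I,k}$, and cost $1+k$ to each component of $\xi'_{I',k}$. The cost of a monomial is the sum of the costs of its factors. Let $P$ be the projection onto monomials of cost at most $p$.

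Weight each monomial by $(3/2)^{\rm cost}$. Each component of the right side of (B.4) then has weighted norm at most $1/2+15/32<1$. Consequently,
$$\|\mathcal G_sF\|\le\|F\|,\qquad\|(1-P)\mathcal G_sF\|\le\vartheta\|F\| .\tag{B.8}$$
The substitution $E_0$ does not increase norms either. Thus $\|F_0\|\le2L$, and (B.6) gives $\|F_s\|\le A_s$.

We now count the monomials of cost at most $p$ allowed in one member of a local family. There are $n$ powers of $\tau$. There are at most $q$ factors $w$, chosen among at most $6mn(p+1)$ variables. The factors $\xi'$ come from at most two parents, so they form a partition of an integer at most $p$ into parts of $4m$ colours. With $x=p^{-1/2}$, the number of such partitions is at most
$$e^{xp}\prod_{j\ge1}(1-e^{-xj})^{-4m}\le\exp\Big(xp+\frac{4m\pi^2}{6x}\Big)=e^{C\sqrt p}.$$
The total count is at most $n^{Cq}$.

**Step 4: Errors at successive scales multiply.** Suppose we know approximations $\hat\varphi_t$ with $\|\hat\varphi_t-\varphi_t\|\le\vartheta^q$, and let $\hat F_0$ be built from them. We define *records* $\Theta_s$ and reconstructions $\hat F_s^{(i)}$, $0\le i\le q$, by induction on $s$. Set $\hat F^{(0)}_s=0$ for all $s$, and $\hat F_0^{(i)}=\hat F_0$ for $i\ge1$. Then set
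$$\Theta_s=P\mathcal G_s\hat F_s^{(q)},\qquad\hat F_{s+1}^{(i+1)}=\mathcal R_s\big(\Theta_s+(1-P)\mathcal G_s\hat F_s^{(i)}\big)\qquad(0\le i<q).\tag{B.9}$$
We allow the coefficients of $\Theta_s$ to be rounded, with an error of norm at most $\vartheta^q$. We claim that
$$\|\hat F_s^{(i)}-F_s\|\le A_s\vartheta^i,\qquad\text{and hence}\qquad\|\Theta_s-P\mathcal G_sF_s\|\le2A_s\vartheta^q .\tag{B.10}$$
For $i=0$, this is the bound $\|F_s\|\le A_s$. For $s=0$, it follows from Lemma 13(i). Assume it at level $s$. By (B.8), the argument of $\mathcal R_s$ in (B.9) differs from $\mathcal G_sF_s$ by at most
$$2A_s\vartheta^q+A_s\vartheta^{i+1}\le3A_s\vartheta^{i+1}.$$
In particular, its norm is at most $4A_s$. So (B.6) bounds the new error by $6bA_s\vartheta^{i+1}=A_{s+1}\vartheta^{i+1}$, which proves the claim.

**Step 5: Running the recursion online.** Unwind (B.9). The record $\Theta_{s,I}$ is a continuous function of finitely many records at levels $s-q,\dots,s-1$ and, only if $s<q$, of finitely many $\hat\varphi_t$. The reconstructions serve to define this function and are not stored.

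For $s\le s_*$, compute $\Theta_{s,I}$ at time $(I+4n)\ell_s$. By locality, a level-$s$ cell uses only children whose left endpoints lie in $[I\ell_s,(I+3n)\ell_s)$, or sites in that range if $s=0$. Since $b>4$, these children are due earlier. By iteration, all inputs of a record are available when needed, and none starts to the left of its cell.

We may therefore discard $\Theta_{s,I}$ after time $I\ell_s+4n\ell_{s+q}$. The approximate pair $(y_t,\bar\sigma_t)$ that defines $\hat\varphi_t$ may be discarded after time $t+4n\ell_q$. At any time we hold $O(nb^q)$ records per level and $O(nLb^q)$ pairs. By Step 3, this amounts to $n^{Cq}$ real numbers.

It remains to approximate $\bar\mu_t$ and $\bar\sigma_t$. Keep the last $4L$ inputs. For each $s\le n^2$, each of the last $4b$ level-$s$ cells $J$, and each $k'\le n^2$, also keep the running sum
$$\sum_{r\in J,\ r\le t}\Big(\frac{r-c_J}{\ell_s}\Big)^{k'}\big(\mu(x_r),\sigma(x_r)\big).$$
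A site $r\le t$ is either near $t$ at level $0$, or there is exactly one $s$ for which it is near at level $s+1$ but not at level $s$. Apply (B.3) at that level. The omitted levels and orders contribute at most
$$C\ell_{n^2}^{1-\alpha}+C\,3^{-n^2}\sum_sb\,\ell_s^{1-\alpha}\le2^{-n^2}.$$
The series $\varphi_t$ is uniformly Lipschitz in $(y_t,\bar\sigma_t)$ on bounded sets, and $\vartheta^q\ge e^{-Cn\log n}$. So the accuracy required in Step 4 is met.

These quantities form a state $Z_t$ of dimension $n^{Cq}$ with continuous updates. On $\mathcal K$, all its entries, and the lengths of all running sums, are at most $e^{Cn^2\log n}$. Keeping $n^3$ binary digits on each side of the point therefore respects every tolerance above. This gives a version with $n^{Cq}$ bits.

**Step 6: The state determines the conditional law.** Fix $t$, a multi-index $\nu\ne0$, and $\zeta\in\mathbb C$ with $|\zeta|\le1$. The path $x_{[0:t]}$ determines $\varphi_0,\dots,\varphi_{t-1}$. Continue this sequence artificially, by taking $f_t(v)=\zeta v^\nu$ and $\varphi_s=0$ for $s>t$. Let $Q(\zeta)$ be the series (B.2). Its coefficient of $\zeta$ is the Taylor polynomial of $M_\nu(\theta)$ of degree $\lfloor n/2\rfloor$.

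Only graphs containing site $t$ contribute to $Q(\zeta)-Q(0)$. By Lemma 13(ii), replacing $D$ with $D^{\le s_*}$ changes this difference by at most $C\ell_{s_*}^{1-\alpha}$.

After this replacement, (B.5) expresses the difference through the values at $\xi=0$ of at most $4n$ series $F_{s_*,I}$. They are those with $I\ell_{s_*}\le t<(I+4n)\ell_{s_*}$. These values have cost zero, so (B.10) approximates them by entries of $\Theta_{s_*,I}$. Those records are computed after time $t$, and hence are functions of $Z_t$, $\nu$ and $\zeta$.

Now let two paths in $\mathcal K$ give the same $Z_t$. By (B.7), their series $Q(\zeta)-Q(0)$ differ by at most $Cn^{1-11n}$. Apply Cauchy's estimate in $\zeta$, and note that $\rho^{-3n/2}=n^{9n}$. The Taylor coefficients of $M_\nu-\tilde M_\nu$ up to order $n/2$ are therefore at most $e^{-n}$.

By Proposition 12, it follows that $|M_\nu-\tilde M_\nu|\le C^{|\nu|}2^{-n/2}$ on a fixed disc around $0$. Lemma 1 then gives
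$$|M_\nu(1)-\tilde M_\nu(1)|\le C^{|\nu|}e^{-cn}.$$

The map $v\mapsto g(\cdot,\bar\sigma_t+v)\in L^1(\mathbb R^d)$ is holomorphic and bounded on a fixed neighbourhood of a cube containing the range of $V_t$. This is because the real part of $e^{-\bar\sigma_t-v}$ stays uniformly positive definite there. Moreover, the two paths have the same $(\bar\mu_t,\bar\sigma_t)$ up to $C2^{-n^2}$. By (3.2) and Lemma 3, their conditional laws differ in total variation by at most
$$Ce^{-ck}+C^ke^{-cn}+C2^{-n^2}\qquad\text{for every }k\ge1 .$$
Taking $k$ to be a small multiple of $n$ gives $Ce^{-cn}$. Finally, let $\Pi_t(Z)$ be the conditional law of any one path in $\mathcal K$ that leads to $Z$, and define it arbitrarily on unreachable states. ∎

## Appendix C. Proof of Theorem 9

At $\eta=0$, both kernels equal $(a_0,a_1,0,0,\dots)$. We find a large Jacobian minor at this parameter and transfer it to almost every $\eta$.

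### C.1 One window

Let $\mathsf a(s)=e^{-a_0s}$ and $\mathsf b(s)=e^{-a_1s}$. In this subsection, the $S_r$ are independent and have their original law tilted by $e^{-(a_0+a_1)s/2}$. Define
$$\mathcal F(z,u)=\log\mathbb E\exp\Big(\sum_{r=0}^{2k+1}u_rS_r-\sum_{t=1}^{2k+1}z_t\,\mathsf b(S_{t-1})\,\mathsf a(S_t)\Big).$$

**Lemma 14.** *There are $2^k$ monomials in $z$ and $2^k$ monomials in $u$ such that the matrix of Taylor coefficients of $\mathcal F$ at their products has least singular value at least $c^k$. The $z$-monomials have degree at most $3k+1$ and contain $z_1$ exactly once. The $u$-monomials have degrees between $1$ and an integer $J\le Ck$.*

*Proof.* Set the odd-indexed $z_t$ to zero. Under the resulting weighted measure, the pieces
$$S_0,\quad(S_1,S_2),\quad\dots,\quad(S_{2k-1},S_{2k}),\quad S_{2k+1}$$
are independent. Up to sign, the coefficient of $z_1z_3\cdots z_{2k+1}$ in $\mathcal F$ is the joint cumulant of the products $\mathsf b(S_{t-1})\mathsf a(S_t)$ with $t$ odd.

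In Lemma 2, a block with nonzero cumulant must lie within one piece. Connectedness then forces the two factors of each inner piece into the same block. So this coefficient equals
$$\pm\,\mathbb E_{u_0}[\mathsf b]\ \mathbb E_{u_{2k+1}}[\mathsf a]\ \prod_{i=1}^k\gamma(z_{2i};u_{2i-1},u_{2i}).\tag{C.1}$$
Here a subscript $u$ denotes a further tilt by $e^{us}$. The function $\gamma(z;u,u')$ is the covariance of $\mathsf a(S)$ and $\mathsf b(S')$ under the weight $\exp(uS+u'S'-z\,\mathsf b(S)\mathsf a(S'))$.

Expand $\gamma=\gamma_1z+\gamma_2z^2+\cdots$. Direct calculation gives
$$\gamma_1=-\operatorname{Cov}_u(\mathsf a,\mathsf b)\operatorname{Cov}_{u'}(\mathsf a,\mathsf b),\qquad-\frac{2\gamma_2}{\gamma_1}=P(u)\tilde P(u')-4\,\mathbb E_u[\mathsf b]\,\mathbb E_{u'}[\mathsf a],$$
where
$$P(u)=\frac{\operatorname{Cov}_u(\mathsf a,\mathsf b^2)}{\operatorname{Cov}_u(\mathsf a,\mathsf b)},\qquad\tilde P(u')=\frac{\operatorname{Cov}_{u'}(\mathsf a^2,\mathsf b)}{\operatorname{Cov}_{u'}(\mathsf a,\mathsf b)} .$$
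The denominators are nonzero for real $u,u'$, because $\mathsf a$ and $\mathsf b$ are strictly monotone.

We claim that $\gamma_2/\gamma_1$ is not constant. Suppose it were. Compare two values of $u'$ with different $\mathbb E_{u'}[\mathsf a]$. This gives $P(u)=K\,\mathbb E_u[\mathsf b]$ for all real $u$, with $K$ constant.

Writing the covariances with two independent copies shows that $P(u)$ is a weighted average of $\mathsf b(S)+\mathsf b(\tilde S)$. It therefore lies between $2\min\mathsf b$ and $2\max\mathsf b$, the extrema being taken over the support. As $u\to\pm\infty$, the mean $\mathbb E_u[\mathsf b]$ tends to these two extrema. Hence $K=2$.

This says that $\operatorname{Cov}_u(\mathsf a,(\mathsf b-\mathbb E_u\mathsf b)^2)=0$. Since weighting by $\mathsf a$ shifts $u$ to $u-a_0$,
$$\operatorname{Var}_u\mathsf b=\mathbb E_{u-a_0}(\mathsf b-\mathbb E_u\mathsf b)^2\ge\operatorname{Var}_{u-a_0}\mathsf b .$$
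So the positive sequence $\operatorname{Var}_{ja_0}\mathsf b$ is nondecreasing in $j$. But it tends to zero, because the tilted law concentrates at an endpoint of the support. This contradiction proves the claim.

The real-analytic functions $\gamma_1,\gamma_2$ are thus linearly independent. Choose monomials $\mathfrak m_1,\mathfrak m_2$ in $(u,u')$ at which their $2\times2$ matrix of Taylor coefficients is invertible. Select the monomials
$$z_1z_3\cdots z_{2k+1}\prod_{i=1}^kz_{2i}^{\iota_i}\qquad\text{and}\qquad u_0\prod_{i=1}^k\mathfrak m_{j_i}(u_{2i-1},u_{2i}),\qquad\iota,j\in\{1,2\}^k .$$
By (C.1), their coefficient matrix is the $k$-th tensor power of that $2\times2$ matrix, multiplied by $\pm\operatorname{Cov}(S,\mathsf b(S))\,\mathbb E[\mathsf a]\ne0$. ∎

### C.2 Many windows

Fix a nondegenerate compact interval $\mathcal J\ni0$ of admissible parameters. It suffices to treat almost every $\eta\in\mathcal J$. On a thin connected complex neighbourhood $\Omega$ of $\mathcal J$, the map $\eta\mapsto\kappa_\eta\in\ell^1$ is bounded and holomorphic.

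For large $k$, put
$$N=2^k,\qquad\ell=2k+2,\qquad t_0=N\ell,\qquad T=t_0+J\ell .$$
Divide the past $\{0,\dots,t_0-1\}$ into $N$ *windows* of $\ell$ consecutive sites. Divide $\{t_0+1,\dots,T\}$ into $J$ *groups* of $\ell$ consecutive sites.

**Step 1: Statistics of the past.** Let $U_t=e^{-V_t}$, and write $z_t=y_t^2/2$ for the increments $y_t$. Let $\mathbb Q$ be the product measure proportional to $\exp(-\frac12\sum_{t\le T}V_t)\,\mathbb P$. The density of $(y_0,\dots,y_T)$ is proportional to
$$G(z,z^+)=\mathbb E_{\mathbb Q}\exp\Big(-\sum_{t\le T}z_tU_t\Big),$$
where $z=(z_t)_{t<t_0}$ and $z^+=(z_t)_{t_0\le t\le T}$. For $u\in\mathbb C^{t_0}$ and $A\subset\{t_0+1,\dots,T\}$, define
$$\mathcal L(z,u)=\log\frac{\mathbb E_{\mathbb Q}\,e^{u\cdot S-z\cdot U}}{\mathbb E_{\mathbb Q}\,e^{u\cdot S}},\qquad u^A_r=-\sum_{s\in A}\kappa_\eta(s-r)\quad(r<t_0).$$

For $u=u^A$, these formulas extend to $\eta\in\Omega$. Indeed, the total tilt $v$ of each innovation is bounded, and its imaginary part is small if $\Omega$ is thin. Hence $|\mathbb Ee^{vS}|\ge c$, and $|\mathbb Ee^{(v+x)S}/\mathbb Ee^{vS}|\le e^{C|x|}$ for all $x\in\mathbb C$. Any product of $j$ of the variables $U_t$ therefore has tilted expectation of modulus at most $C^j$.

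Take $\varrho=c/T$ with $c$ small. On the polydisc $|z_t|<40\varrho$, we then have $|G-1|\le1/2$ and $|\mathcal L(z,u^A)|\le1$.

Let $\Gamma$ range over the sets consisting of one site from each of the first $j$ groups, for $1\le j\le J$. There are at most $J\ell^J$ such sets. Define the vector $\Psi$ by
$$\Psi_\Gamma(z,\eta)=\eta^{-|\Gamma|}\sum_{A\subset\Gamma}(-1)^{|A|}\mathcal L(z,u^A).$$
Every lag from the past to a group is at least $2$. The sum is thus a $|\Gamma|$-fold difference with increments $O(\eta)$. So $\Psi$ is holomorphic at $\eta=0$, and
$$\Psi_\Gamma(z,0)=\partial_u^{|\Gamma|}\mathcal L(z,0)\big|_{\eta=0}\,[v_s:s\in\Gamma],\qquad v_s=\big(\partial_\eta\kappa_\eta(s-r)|_{\eta=0}\big)_{r<t_0}.\tag{C.2}$$
The maximum principle gives $|\Psi_\Gamma|\le C^J$. By Cauchy's estimates, $\Psi$ and its first two $z$-derivatives have norm at most $e^{Ck^2}$ for $|z_t|\le20\varrho$ and $\eta\in\Omega$.

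**Step 2: A large minor at $\eta=0$.** Set $z_t=0$ at the first site of each window. The windows then decouple, so
$$\Psi(z,0)=\sum_W\Psi^W(z^W).$$
Here $\Psi^W$ is given by (C.2), with $\mathcal F(z^W,u)-\mathcal F(0,u)$ in place of $\mathcal L$ and with each $v_s$ restricted to the window $W$.

For $j\ge2$, we have $\partial_\eta\kappa_\eta(j)|_{\eta=0}=\pm\int_0^1x^{j-2}\varpi(x)\,dx$, with a fixed sign. In family (a), $\varpi(x)=x^2(\log1/x)^{\alpha-1}/\Gamma(\alpha)$. In family (b), $\varpi(x)=|a_1|(1-x)$, by (3.1). Up to sign and ordering, the restrictions to $W$ of the vectors $v_s$ in one group thus form the matrix
$$\Big(\int_0^1x^{h+i+i'}\varpi(x)\,dx\Big)_{0\le i,i'<\ell}\qquad\text{for some }0\le h\le T .$$
On $[1-2/T,1-1/T]$ we have $x^h\varpi(x)\ge T^{-C}$. By expansion in Legendre polynomials, the coefficient norm of a polynomial of degree less than $\ell$ is at most $(CT)^\ell$ times its $L^2$ norm on this interval. The least eigenvalue of the matrix is therefore at least $e^{-Ck^2}$.

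So each group expresses every coordinate vector of $W$ with coefficients of total size at most $e^{Ck^2}$. Use one group for each of the at most $J$ arguments in (C.2). We obtain a linear map of norm at most $e^{Ck^3}$ that sends $\Psi^W(z^W)$ to the coefficients of $\mathcal F(z^W,\cdot)-\mathcal F(0,\cdot)$ at the $u$-monomials of Lemma 14.

Let $\psi_\iota$ be the vector Taylor coefficients of $\Psi^W$ at the $N$ selected $z$-monomials. Lemma 14 now gives
$$\Big|\sum_\iota x_\iota\psi_\iota\Big|\ge e^{-Ck^3}|x|\qquad(x\in\mathbb C^N).$$
Given a subspace of dimension less than $N$, some nonzero combination of the $\psi_\iota$ is orthogonal to it. Hence some $\psi_\iota$ is at distance at least $e^{-Ck^3}$ from it. Each $\psi_\iota$ is also a Taylor coefficient of $\partial_{z_1}\Psi^W$ of order at most $3k$. By Cauchy's formula, the same distance bound holds, with a larger $C$, for $\partial_{z_1}\Psi^W(z^W)$ at some point with $|z^W_t|\le\varrho$.

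Choose such points window by window, each time taking the subspace spanned by the derivatives already chosen. This gives a point $z^*$, with $|z^*_t|\le\varrho$, at which $N$ columns of $\partial_z\Psi$ span a volume of at least $e^{-CNk^3}$. By the Cauchy–Binet formula, some $N\times N$ minor $\Delta$ of $\partial_z\Psi$ satisfies
$$|\Delta(z^*,0)|\ge e^{-CNk^3}.$$
By Step 1, $|\Delta|\le e^{CNk^2}$ whenever $|z_t|\le20\varrho$ and $\eta\in\Omega$.

**Step 3: Real paths and almost every parameter.** Consider the curve
$$z_t(\zeta)=\operatorname{Re}z_t^*+\zeta\operatorname{Im}z_t^*+3\varrho(1+\zeta^2),\qquad|\zeta|<2 .\tag{C.3}$$
It stays in $|z_t|\le18\varrho$, passes through $z^*$ at $\zeta=i$, and maps $[0,1]$ into $[\varrho,8\varrho]^{t_0}$. Lemma 1 gives a point $z^\circ$ of this real cube with $|\Delta(z^\circ,0)|\ge e^{-CNk^3}$.

Apply Lemma 1 again, now in $\eta$ and with $A=2\log k$. Writing $H=k^3\log k$, we obtain
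$$|\Delta(z^\circ,\eta)|\ge e^{-CNH}$$
outside a subset of $\mathcal J$ of measure at most $Ck^{-2}$. By the Borel–Cantelli lemma, almost every $\eta$ satisfies this for all large $k$. Fix such an $\eta\ne0$.

The real matrix $\partial_z\Psi(z^\circ,\eta)$ has norm at most $e^{Ck^2}$, and the product of its $N$ largest singular values is at least $e^{-CNH}$. Its $(N/2)$-th singular value is therefore at least $e^{-CH}$. Together with the bound on second derivatives, this gives an $(N/2)$-dimensional ball $\mathbb B\subset(0,9\varrho)^{t_0}$, centred at $z^\circ$ and of radius $e^{-CH}$, such that
$$|\Psi(z,\eta)-\Psi(z',\eta)|\ge e^{-CH}|z-z'|\qquad(z,z'\in\mathbb B).\tag{C.4}$$

**Step 4: A small state confuses two pasts.** Suppose that a predictor is $\varepsilon$-accurate up to time $T$ and has fewer than $N/2$ coordinates or bits. For $z\in\mathbb B$, feed it the increments $y_t=\sqrt{2z_t}$, $t<t_0$. These are at most $B$ for large $k$.

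In the continuous case, the Borsuk–Ulam theorem gives antipodal points of $\partial\mathbb B$ that lead to the same state. In the finite case, a volume comparison gives $2^{N/2}$ points of $\mathbb B$ separated by half its radius, and two of them lead to the same state. In either case, (C.4) yields $z,z'$ with the same state and
$$|\Psi(z,\eta)-\Psi(z',\eta)|\ge e^{-CH}.\tag{C.5}$$

After any common admissible continuation, up to time $T$, the two true conditional laws are within $2\varepsilon$ in total variation. Both are mixtures of centred Gaussians with variances in a fixed compact subset of $(0,\infty)$. Their densities are thus uniformly Lipschitz, and bounded below on $[-B,B]$. So their logarithms differ by at most $C\sqrt\varepsilon$ there.

The ratio $G(z,z^+)/G(z,0)$ is the product of these densities along the continuation $z^+$, divided by their product along the zero continuation. Its modulus is at most $3$ on the whole polydisc. Hence
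$$\Big|\frac{G(z,z^+)}{G(z,0)}-\frac{G(z',z^+)}{G(z',0)}\Big|\le CT\sqrt\varepsilon\qquad\text{whenever all }z^+_t\in[0,8\varrho].$$
Using curves of the form (C.3) in the variable $z^+$, Lemma 1 extends this to the bound $C(T\sqrt\varepsilon)^c$ on the complex polydisc $|z^+_t|\le\varrho$.

Let $A$ be a subset of some $\Gamma$. The coefficient of $\prod_{s\in A}(-z_s^+)$ in the ratio is
$$M_A(z)=\frac{\mathbb E_{\mathbb Q}\big[e^{-z\cdot U}\prod_{s\in A}U_s\big]}{G(z,0)}\ge e^{-CJ}.$$
Cauchy's estimate therefore gives $|\log M_A(z)-\log M_A(z')|\le e^{Ck^2}\varepsilon^c$.

Since $\mathbb Q$ is a product measure, $\log M_A(z)$ equals $\mathcal L(z,u^A)-\mathcal L(z,0)$ plus a quantity independent of $z$. Taking alternating sums over $A\subset\Gamma$, we obtain for large $k$
$$|\Psi(z,\eta)-\Psi(z',\eta)|\le e^{Ck^2}\varepsilon^c .$$
This contradicts (C.5) if $\lambda\ge Ck^3\log k$.

Now take $k=\lfloor c(\lambda/\log\lambda)^{1/3}\rfloor$ with $c$ small. Every $\varepsilon$-accurate predictor then has at least $2^{k-1}$ coordinates or bits. Moreover, $T\le Ck2^k\le\exp(\lambda^{1/3})$ for small $\varepsilon$. ∎
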